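# How Many Policy Switches Does Link Rate Selection Need? A Sharp Threshold for an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study link rate selection over a fixed finite rate table when the channel statistics and the time horizon are both unknown. A policy is a fixed distribution over the rates, and the transmitter may use every ACK/NACK to decide when to replace it. Batched Thompson Sampling makes $\Theta(\log T)$ policy updates in $T$ slots. We determine how far this number can be lowered, with expected regret and expected switches both measured in the worst case over channels. The rate table determines a constant $\gamma$, the value of an explicit game. For regret $(c+o(1))\sqrt{T\log\log T}$ with $0<c\le\gamma$, the optimal exponent of $\log T$ in the number of switches is exactly $1-c^2/\gamma^2$. For $c>\gamma$, the optimal number drops to $\Theta(\log^*T)$, or to $\Theta(\log\log T)$ if logarithmic regret is also required on every channel with a unique best rate. A batched strategy, which ends a batch without reading that batch's outcomes, needs $\Omega(\log T/\log\log\log T)$ batches for every finite $c$.**

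***Index Terms*—link rate selection, policy switches, batched online learning, law of the iterated logarithm**

## I. Introduction

A transmitter without channel state information has to learn its best link rate from ACK/NACK feedback. This task has been treated as a multi-armed bandit (MAB) problem, using confidence bounds in [2] and Thompson Sampling in [3], [4]. Those methods recompute the policy in every slot.

Chen, Tang, Wang and Song [1] consider devices for which deploying a policy is costly. Building on [5], their Modified Batched Thompson Sampling (MBTS) algorithm keeps one randomized policy until the selection count of some rate reaches a power of two. It needs no knowledge of the horizon $T$ and obtains logarithmic regret with $O(N\log T)$ batches for $N$ rates. It also uses at least $\log_2(T/N)$ batches on every sample path.

However, limiting deployments is a weaker restriction than batching. MBTS records an outcome in every slot, but does not read the outcomes of the current batch when deciding whether to redeploy. We ask how many deployments are needed once these outcomes may be used.

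For a known horizon, the regret with few batches is studied in [6], [7], and with few arm changes in [8]. For an unknown horizon, [9] obtains worst-case regret $O(\sqrt{T\log T})$ with $O(\log T)$ batches. Its expected batch count is $O(\log\log T)$ on each fixed instance, with a bound that depends on the gaps. In [10], asymptotically optimal regret on each instance is attained with slightly more than $\log\log T$ batches, and $O(\log\log T)$ batches are shown to be insufficient for that goal. Rare policy switches are distinguished from batches in [11] for linear bandits, where the separation comes from adversarial contexts. We know of no earlier characterization of the switches needed for a given worst-case regret in a stochastic MAB with an unknown horizon.

In this paper, we give such a characterization for every fixed rate table. Table I summarizes it. The main result is the second row, where the lower and upper bounds agree on both the exponent and the threshold $\gamma$. We also show that a batched strategy needs $\Omega(\log T/\log\log\log T)$ batches in every row.

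**TABLE I.** Optimal worst-case expected number of switches, unknown horizon

| Requirement on the worst-case regret | Switches |
|---|---|
| $O(\sqrt T)$ | $\Theta(\log T)$ |
| $(c+o(1))\sqrt{T\log\log T}$, $0<c\le\gamma$ | $(\log T)^{1-c^2/\gamma^2}$, up to an arbitrarily small change of exponent |
| The same with $c>\gamma$ | $\Theta(\log^*T)$ |
| The same with $c>\gamma$, and regret $O(\log T)$ on each channel with a unique best rate | $\Theta(\log\log T)$ |

Our proofs use three classical ideas: elimination by cumulative differences [12], sequential tests with iterated-logarithm boundaries [13], [14], and change of measure [15]. The lower bound in the last row is a counterpart, for switches, of the one in [10].

## II. Problem Formulation

We use the link model of [1]. There are $N\ge2$ rates $0<r_1<\dots<r_N$, in units such that $r_N=1$. The outcomes $x_i(t)$ are independent Bernoulli variables with means $\theta_i$, and the channel $\theta$ belongs to
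$$\Theta=\{\theta:1\ge\theta_1\ge\dots\ge\theta_N\ge0\}.$$
Write $\mu_i=r_i\theta_i$, $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. The rate table is fixed throughout, and constants may depend on it.

A *policy* is a probability vector on $[N]$. A *strategy* $\pi$ chooses the policy $p(t)$ of slot $t$ from past observations and private random draws, without knowing $T$. The rate index $i(t)$ is then drawn afresh from $p(t)$. Let $\mathcal F_t$ be the history up to and including the choice of $p(t+1)$.

A *switch* occurs in slot $t\ge2$ if $p(t)\ne p(t-1)$. Let $W_\theta(T)$ be the expected number of switches up to slot $T$, and let
$$R_\theta(T)=\mathbb E\sum_{t=1}^T\sum_i p_i(t)\Delta_i$$
be the expected regret. Their suprema over $\Theta$ are $\overline W(T)$ and $\overline R(T)$. The *regret coefficient* of a strategy is
$$c(\pi)=\limsup_{T\to\infty}\frac{\overline R(T)}{\sqrt{T\log\log T}}.$$

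A strategy is *logarithmic* if $R_\theta(T)=O(\log T)$ for each channel with a unique best rate, with a constant that may depend on the channel.

A strategy is *batched* if it divides time into batches with a constant policy and decides when to end a batch without using that batch's outcomes. The decision may use the selected rates, private draws and the outcomes of earlier batches. The algorithms of [1] are batched. We write $\overline B(T)$ for the worst-case expected number of batches begun by slot $T$.

Logarithms are natural, and $\log^*T$ is the number of times the logarithm must be applied to $T$ to reach a value at most one.

## III. The Trade-off Between Regret and Switches

### A. Lower Bounds

The difficult channels are those on which several rates have almost the same throughput. The following game describes them.

*Definition 1 (Holding game):* Let $A\subseteq[N]$ with $|A|\ge2$, and let $w\in(0,\infty)^A$. For a probability vector $q$ on $A$ and $\delta\in\mathbb R^A$, put
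$$\rho(q,\delta)=\max_i\delta_i-\sum_iq_i\delta_i,\qquad I_w(q,\delta)=\min_{z\in\mathbb R}\sum_i\frac{q_i(\delta_i-z)^2}{2w_i},$$
$$g_w(q,\delta)=\frac{\rho(q,\delta)}{\max\{1,I_w(q,\delta)\}},\qquad \Gamma(w)=\inf_\nu\sup_\delta\int g_w(q,\delta)\,\nu(dq),$$
where $\nu$ ranges over probability distributions of $q$.

Here $\rho$ is the regret per slot, and $I_w$ is the speed at which evidence against a tie accumulates. Thus $g_w$ is the regret of holding $q$ until one unit of time or one unit of evidence is reached.

*Definition 2 (Threshold $\gamma$):* Let $r_A=\min_{i\in A}r_i$, and let $v_A(u)$ have coordinates $v_i(u)=u(r_i-u)$ for $i\in A$. Define
$$\gamma=\sup\{\Gamma(v_A(u)):|A|\ge2,\ 0<u<r_A\}.$$

*Lemma 1:* Let $S=\sum_{i\in A}w_i$.

(a) We have $8S/27\le\Gamma(w)^2\le2S$, so $0<\gamma<\infty$. For two rates, $(\sqrt{w_1}+\sqrt{w_2})^2/2\le\Gamma(w)^2\le S$.

(b) The infimum defining $\Gamma(w)$ is unchanged if $\nu$ must be supported on finitely many strictly positive vectors.

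(c) For $\gamma'<\Gamma(w)$, there is a finite set $\mathcal D\subset\mathbb R^A$ such that every $\nu$ satisfies $\int g_w(q,\delta)\nu(dq)>\gamma'$ for some $\delta\in\mathcal D$.

*Proof:* See Appendix A. ∎

*Theorem 1:* Every strategy with $c(\pi)<\gamma$ satisfies
$$\liminf_{T\to\infty}\frac{\log\overline W(T)}{\log\log T}\ge1-\frac{c(\pi)^2}{\gamma^2}.$$

*Proof:* See Appendix B. ∎

*Remark:* A small regret coefficient forces the transmitter to react to weak evidence. On a tied channel, noise produces such evidence with probability about $(\log t)^{-c^2/\gamma^2}$ at time scale $t$, and there are about $\log T$ scales.

The next two theorems cover batched strategies and the two ends of the trade-off.

*Theorem 2:* There is a constant $C\ge2$ with the following property. Suppose $\omega\ge1$ and $\overline R(t)\le\omega\sqrt t$ for all $t\le T$. With $K=\lceil C\omega^2\rceil$,
$$\overline W(T)\ge\tfrac1{16}e^{-K/8}\lfloor\log_KT\rfloor.$$
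If the strategy is batched, then also $\overline B(T)\ge\frac18\lfloor\log_KT\rfloor$.

In particular, $\overline R(T)=O(\sqrt T)$ requires $\Omega(\log T)$ switches. A batched strategy with $c(\pi)<\infty$ requires $\Omega(\log T/\log\log\log T)$ batches.

*Theorem 3:* If $\overline R(T)=O(T^\alpha)$ for some $\alpha\in(0,1)$, then $\overline W(T)=\Omega(\log^*T)$. If the strategy is also logarithmic, then $\overline W(T)=\Omega(\log\log T)$.

*Proof:* Both theorems are proved in Appendix C. ∎

### B. Algorithm Description

The matching strategy is called Probe-and-Hold (PH). It first finds a set of rates that appear tied, and then holds one policy on that set. An alarm ends the hold when the tie is refuted. A timer ends it when the discarded rates must be examined again.

Fix $\beta\in(0,1]$ and $\eta\in(0,1/4)$, and put
$$\ell(n)=a\log\log n,\qquad a=\frac{\beta(1+\eta)}{(1-\eta)^3}.$$

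*Definition 3 (Design):* A design for $A$ is a triple $(u,w,\nu)$ with $u\in[0,1]$, $w\in(0,\infty)^A$ and $\nu$ supported on finitely many strictly positive vectors, such that
$$\sup_\delta\int g_w(q,\delta)\,\nu(dq)\le(1+\eta)\gamma. \tag{1}$$
It is *valid* for a channel if $\mathbb E(r_ix_i(t)-u)^2\le w_i$ for all $i\in A$.

*Lemma 2:* There are $\kappa>0$ and a finite collection of designs with the following property. Each $A$ with $|A|\ge2$ and each $z\in[0,r_A]$ can be assigned a design from the collection that is valid whenever $\max_{i\in A}|\mu_i-z|\le2\kappa$.

*Proof:* See Appendix A. ∎

---

**Algorithm 1** Probe-and-Hold (PH)

**Parameters:** $\beta$, $\eta$, and large integers $K$ and $s_0$.

Use $r_1$ for $s_0$ slots. Then repeat the following epoch, where $s$ is the number of slots elapsed at its start.

1. **Pilot.** Use each rate for $\lceil\log s\rceil$ slots, and let $\hat\mu_i$ be its empirical mean throughput.

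2. **Probe.** Set $A=[N]$. In probe slots $n=1,\dots,Ks$, use the uniform policy on $A$. Let $Z_i$ be the total throughput delivered by rate $i$ in this probe. After slot $n$, remove every $i\in A$ with
$$\max_{j\in A}Z_j-Z_i\ge b_n:=\min\{K\sqrt s,\ 4\sqrt{n\log s}\}.$$

3. **Timer.** Put $X=K^2s/(8n^\star)$, where $n^\star$ is the last probe slot with a removal. Put $X=\infty$ if there was none. Let $\Lambda=\log s$ if $|A|=1$, and $\Lambda=(\log s)^\beta$ otherwise. Set $H=\lceil s\,e^{\min\{X,\Lambda\}}\rceil$.

4. **Hold.** If $|A|=1$, use that rate for $H$ slots. Otherwise take the design $(u,w,\nu)$ assigned to $A$ and $z=\hat\mu_{\min A}$. Draw $q\sim\nu$ once and deploy it for at most $H$ slots. At age $n$ of the hold, let
$$Y_i(n)=\frac1{nq_i}\sum_t\mathbb I(i(t)=i)\,(r_ix_i(t)-u),\qquad i\in A,$$
where the sum is over the first $n$ slots of the hold. At the check ages $n_0=s$ and $n_{j+1}=\lfloor(1+\eta)n_j\rfloor$, raise an alarm and end the epoch if $nI_w(q,Y(n))\ge\ell(n)$.

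---

The *uncapped* version of PH takes $\beta=1$, $b_n=K\sqrt s$ and $\Lambda=\infty$.

### C. Performance Analysis

*Theorem 4:* For every $\beta\in(0,1]$ and $\epsilon>0$, the parameters $\eta,K,s_0$ can be chosen so that PH is logarithmic, $c(\mathrm{PH})\le(1+\epsilon)\gamma\sqrt\beta$, and
$$\overline W(T)=\begin{cases}O((\log T)^{1-\beta}),&\beta<1,\\ O(\log\log T),&\beta=1.\end{cases}$$
For the uncapped version, they can be chosen so that its regret coefficient is at most $(1+\epsilon)\gamma$ and $\overline W(T)=O(\log^*T)$.

*Proof:* See Appendix D. ∎

*Corollary 1:* For every $c>0$,
$$\inf_{\pi:\,c(\pi)\le c}\ \limsup_{T\to\infty}\frac{\log\overline W(T)}{\log\log T}=\max\Big\{0,\ 1-\frac{c^2}{\gamma^2}\Big\}.$$
The infimum is the same over logarithmic strategies. For $c>\gamma$, the optimal order of $\overline W(T)$ is $\log^*T$ over all strategies and $\log\log T$ over logarithmic ones.

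*Proof:* Theorems 1 and 3 give the lower bounds. For $c\le\gamma$, apply Theorem 4 with $\beta\uparrow c^2/\gamma^2$ and sufficiently small $\epsilon$. For $c>\gamma$, apply it with $\beta=1$. ∎

*Remark:* Omitting the hold stages gives regret $O(\sqrt T)$ with $O(\log T)$ switches, by Lemma 3 in Appendix D. Together with Theorem 2, this proves the first row of Table I.

*Remark:* With $\beta=1$, PH keeps the logarithmic regret order of MBTS and needs only $O(\log\log T)$ expected switches, uniformly over channels. We do not claim that it keeps the leading regret constant of [1, Theorem 2].

## IV. Numerical Examples

The threshold scales with the unit of rate, so we now use Mbit/s. For two rates, Lemma 1(a) gives
$$\sqrt{r_1r_2}\le\sqrt2\,\gamma\le\frac{r_1+r_2}2.$$
The lower bound comes from $u=r_1r_2/(r_1+r_2)$, and the upper bound from maximizing $u(r_1+r_2-2u)$. For the rates 48 and 54, we obtain $36\le\gamma\le36.07$ and the values in Table II.

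**TABLE II.** Optimal exponent of $\log T$ for the rates 48 and 54

| Regret coefficient $c$ | 9 | 18 | 27 | 37 |
|---|---|---|---|---|
| Exponent | 0.937–0.938 | 0.750–0.751 | 0.437–0.440 | 0 |

For the full 802.11g table $[6,9,12,18,24,36,48,54]$ used in [1], the sum $\sum_iu(r_i-u)_+$ has maximum $40.5^2$, at $u=20.25$. Hence $22.0\le\gamma\le57.3$. These figures describe asymptotic behavior. The parameters in our proof are large and are not tuned for practical horizons.

## V. Conclusion

For a fixed rate table and an unknown horizon, we found the optimal exponent of the expected number of policy switches at every worst-case regret level $c\sqrt{T\log\log T}$. At these levels, a logarithmic batch count can be improved by at most a factor of order $\log\log\log T$. Letting ACK/NACK outcomes trigger deployments lowers the exponent continuously, and above the threshold $\gamma$ only $\Theta(\log^*T)$ switches remain. The exact order at $c=\gamma$, a closed form for $\gamma$, and the optimal dependence of the switch count on $N$ are left open.

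## Appendix A
## Proofs of Lemmas 1 and 2

*Lemma 1(a).* Let $\lambda\in[0,S]$ solve $\sum_iw_i/(\lambda+2w_i)=1$, and take $q_i=w_i/(\lambda+2w_i)$. Then $\sum_jq_jw_j=(S-\lambda)/2$. If $i$ maximizes $\delta_i$, then $\rho=\sum_j(\mathbb I(j=i)-q_j)(\delta_j-z)$ for every $z$. By Cauchy–Schwarz,
$$\rho^2\le2I_w\Big(\frac{w_i}{q_i}-2w_i+\sum_jq_jw_j\Big)=(\lambda+S)I_w.$$
Since $\max\{1,I_w\}\ge\sqrt{I_w}$, we get $\Gamma(w)^2\le\lambda+S\le2S$. For two rates, $\lambda=0$.

For the lower bound, take $\delta=\pm he_i$, with a fair sign and with $i$ chosen with probability $w_i/S$. For any $q$, the two signs have average $\rho=h/2$ and the same value $I_w\le q_ih^2/(2w_i)$. Using $1/\max\{1,y\}\ge1-y/4$, the average payoff is at least $(h/2)(1-h^2/(8S))$. The choice $h^2=8S/3$ gives $\sqrt{8S/27}$.

For two rates, $I_w\le h^2/(2(\sqrt{w_1}+\sqrt{w_2})^2)$ for every $q$. Taking $h=\sqrt2(\sqrt{w_1}+\sqrt{w_2})$ gives average payoff $h/2$.

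*Lemma 1(b).* For an integer $m$, let $\tilde q$ be proportional to $(\lfloor mq_i\rfloor+1)_i$. It is strictly positive, takes finitely many values, and satisfies
$$\frac{q_i}{1+N/m}\le\tilde q_i\le q_i+\frac1m.$$
Use tildes for quantities evaluated at $\tilde q$. Then $I_w\le(1+N/m)\tilde I_w$.

Let $k$ maximize $q_k$, and hence also $\tilde q_k$. We have $\max_i\delta_i-\delta_k\le N\rho$ and $\sqrt{\tilde q_j}\,|\delta_k-\delta_j|\le C\tilde I_w^{1/2}$, with $C$ independent of $q,\delta,m$. Also, $(\tilde q_j-q_j)_+$ is at most both $1/m$ and $\sqrt{\tilde q_j/m}$. Therefore
$$\tilde\rho-\rho\le\sum_j(\tilde q_j-q_j)_+(\max_i\delta_i-\delta_j)\le\frac{N^2\rho}m+CN\sqrt{\tilde I_w/m}.$$
Thus $\tilde g_w\le(1+N^2/m)(1+N/m)g_w+CN/\sqrt m$ for all $q,\delta$. Apply this rounding to a nearly optimal $\nu$ and let $m\to\infty$.

*Lemma 1(c).* For fixed $\delta$, the payoff is continuous in $q$. The sets $\{\nu:\int g_w(q,\delta)\nu(dq)>\gamma'\}$ therefore form an open cover of the weakly compact space of distributions. Take a finite subcover.

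*Lemma 2.* For $u\in[0,r_A]$, choose $u'\in(0,r_A)$ with $v_i(u)<(1+\eta)v_i(u')$ for all $i\in A$. One can take $u'=u$ in the interior, and a nearby point at an endpoint.

Put $w=(1+\eta)v_A(u')$. Rescaling $\delta$ shows that $\Gamma(w)=\sqrt{1+\eta}\,\Gamma(v_A(u'))<(1+\eta)\gamma$. Lemma 1(b) then supplies a $\nu$ satisfying (1).

The second moment in Definition 3 equals $\mu_i(r_i-\mu_i)+(\mu_i-u)^2$. By continuity, there is $\kappa_u>0$ such that the design is valid whenever all $|\mu_i-u|\le3\kappa_u$. For each $A$, cover $[0,r_A]$ by finitely many intervals $(u-\kappa_u,u+\kappa_u)$. Let $\kappa$ be the smallest $\kappa_u$ used. ∎

## Appendix B
## Proof of Theorem 1

Write $c=c(\pi)$ and fix $a\in(c^2/\gamma^2,1)$. Choose $A$, $u_0$ and $\gamma'$ with
$$c/\sqrt a<\gamma'<\Gamma(w),\qquad w=v_A(u_0).$$
Take $\mathcal D$ from Lemma 1(c), and let $\bar\rho$ be the maximum of $\rho(q,\delta)$ over all $q$ and all $\delta\in\mathcal D$. Fix $\epsilon>0$ with $\gamma'-\epsilon\bar\rho>c/\sqrt a$.

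**Step 1: The channels.** Choose $u_1<u_0$ with $u_1/r_k>u_0/r_{k+1}$ for all $k<N$. For $m\in\mathbb R^A$, define
$$\theta_i[m]=m_i/r_i\quad(i\in A),\qquad\theta_k[m]=\min\{1,u_1/r_k\}\quad(k\notin A). \tag{2}$$
Take a closed interval $J\subset(u_1,r_A)$ of positive length centered at $u_0$. If $J$ is short enough, then $\theta[m]\in\Theta$ for all $m\in J^A$, and $v_i(u)\ge w_i/(1+\epsilon)$ for all $u\in J$. On these channels, the gaps of rates outside $A$ are bounded away from zero.

Let $J'$ be the middle half of $J$, and let $\mathbb P_u$ be the law under the tied channel $\theta[u\mathbf 1]$.

**Step 2: A nearby channel forces a switch.** For a large integer $t$, put
$$L=\log\log t,\qquad h=\sqrt{aL/t},\qquad s=\lfloor t/L^2\rfloor.$$
Let $\sigma$ be the first slot after $s$ with a switch. Obtain $q$ from $p(s)$ by moving all mass outside $A$ to one fixed rate of $A$. All estimates below are uniform in $u\in J'$.

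Fix $u\in J'$. By Lemma 1(c), some $\delta\in\mathcal D$ has $\mathbb E_ug_w(q,\delta)>\gamma'$. Let $\mathbb P'$ be the law under $\theta[u\mathbf 1+h\delta]$. The KL divergence between the two laws on $\mathcal F_s$ is $O(sh^2)=O(1/L)$. Pinsker's inequality gives $\mathbb E'g_w(q,\delta)\ge\gamma'-o(1)$.

Define
$$n=\Big\lfloor\frac t{\max\{1,I_w(q,\delta)\}}\Big\rfloor,\qquad E=\{\sigma\le n\}.$$
Since $I_w$ is bounded for $\delta\in\mathcal D$, we have $n>s$ for large $t$. Under $\mathbb P'$, the policy $p(s)$ loses at least $h\rho(q,\delta)$ per slot, because rates outside $A$ are worse than all rates in $A$. Consequently,
$$\overline R(t)\ge\mathbb E'[\mathbb I(E^c)(n-s)h\rho(q,\delta)]\ge\sqrt{atL}\,\big(\gamma'-\bar\rho\,\mathbb P'(E)-o(1)\big).$$
The left side is at most $(c+o(1))\sqrt{tL}$. Hence $\mathbb P'(E)\ge\epsilon$ for large $t$.

**Step 3: A tied channel imitates it.** The best tied channel for this purpose depends on $q$. Fix a finite set $\mathcal Z\subset\mathbb R$ such that, for every $q$ and every $\delta\in\mathcal D$, some $z\in\mathcal Z$ satisfies
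$$\sum_i\frac{q_i(\delta_i-z)^2}{2w_i}\le I_w(q,\delta)+\epsilon. \tag{3}$$
A fine grid suffices, since the minimizer lies between $\min_i\delta_i$ and $\max_i\delta_i$. Let $E_z$ be the event that $E$ and (3) both hold. Some $z$ has $\mathbb P'(E_z)\ge\epsilon/|\mathcal Z|$.

The variable $\tau=\min\{\sigma-1,n\}$ is a stopping time, and $E_z\in\mathcal F_\tau$. Let $\mathcal L$ be the log-likelihood ratio of $\mathbb P'$ to $\mathbb P_{u+hz}$ on $\mathcal F_\tau$. One use of a rate $i\in A$ contributes KL divergence
$$\frac{h^2(\delta_i-z)^2}{2v_i(u)}+O(h^3),$$
and the other rates contribute nothing. In slots $s+1,\dots,\tau$, rate $i\in A$ has probability at most $q_i$. On $E_z$, the compensator of $\mathcal L$ is therefore at most
$$O(sh^2)+(1+\epsilon)nh^2(I_w(q,\delta)+\epsilon)+O(th^3)\le(1+\epsilon)^2aL+o(1).$$

The martingale part has variance $O(th^2)=O(L)$. With $a'=(1+\epsilon)^3a$, Chebyshev's inequality gives $\mathbb P'(E_z,\ \mathcal L>a'L)=o(1)$. Writing $f_t(u)=\mathbb P_u(\sigma\le t)$, we obtain, for large $t$,
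$$\sum_{z'\in\mathcal Z}f_t(u+hz')\ge\mathbb E'[e^{-\mathcal L}\mathbb I(E_z)]\ge\frac{\epsilon}{2|\mathcal Z|}(\log t)^{-a'}. \tag{4}$$

**Step 4: Summing over time scales.** Integrate (4) over $u\in J'$. For large $t$, each translate $J'+hz'$ lies in $J$, so
$$\int_Jf_t(u)\,du=\Omega((\log t)^{-a'}).$$
There are $\Omega(\log T/\log\log\log T)$ disjoint windows $(s,t]$ of the above form with $\sqrt T\le t\le T$. Therefore
$$|J|\,\overline W(T)\ge\int_JW_{\theta[u\mathbf 1]}(T)\,du=\Omega\Big(\frac{(\log T)^{1-a'}}{\log\log\log T}\Big).$$
Let $\epsilon\downarrow0$, and then $a\downarrow c^2/\gamma^2$. ∎

## Appendix C
## Proofs of Theorems 2 and 3

Use the channels (2) with $A=\{N-1,N\}$ and $u_0=r_{N-1}/2$. Call $\theta[u_0\mathbf 1]$ the tied channel. Changing one of its two best throughputs by a small amount $h$ gives KL divergence at most $C_0h^2$ per slot. Fix $\epsilon>0$ with $[u_0-\epsilon,u_0+\epsilon]\subseteq J$ and $C_0\epsilon^2\le1/32$.

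*Theorem 2.* Let $\mathbb P$ be the law under the tied channel. Put $K=\lceil(32\omega/\epsilon)^2\rceil$, and take an integer $s\ge1$ with $Ks\le T$.

Some $j\in A$ has $\mathbb P(p_j(s)\le1/2)\ge1/2$. Let $\mathbb P'$ be the law after raising $\mu_j$ by $\epsilon/\sqrt s$. By Pinsker's inequality, the two laws on $\mathcal F_s$ have total variation distance at most $1/8$. If $E$ is the event of a switch in $(s,Ks]$, then
$$\omega\sqrt{Ks}\ge\Big(\frac38-\mathbb P'(E)\Big)\frac{(K-1)\epsilon\sqrt s}2.$$
Hence $\mathbb P'(E)\ge1/4$.

The KL divergence over $Ks$ slots is at most $K/32$. Data processing gives $\mathbb P'(E)\log(1/\mathbb P(E))\le K/32+\log2$, so $\mathbb P(E)\ge e^{-K/8}/16$.

For a batched strategy, let $E'\supseteq E$ be the event that a batch begins in $(s,Ks]$. Until that happens, rates are drawn from $p(s)$ and the stopping rule reads no new outcome. The conditional probability of $E'$ given $\mathcal F_s$ thus does not depend on the channel. It follows that $\mathbb P(E')\ge1/4-1/8$.

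Summing over $s=1,K,K^2,\dots$ proves both bounds.

*Theorem 3.* Obtain $\theta$ and $\theta'$ from the tied channel by lowering and raising $\mu_N$ by $\epsilon$, respectively. Let $\mathbb P$ and $\mathbb P'$ be their laws, and put $\phi(s)=1+8R_\theta(s)/\epsilon$. We claim that, for a sufficiently large constant $C_1$ and all $s\ge2$,
$$\log t\ge C_1(\phi(s)+\log s)\quad\Longrightarrow\quad\mathbb P(\text{a switch in }(s,t])\ge\tfrac12. \tag{5}$$

Suppose the conclusion fails, and put $k=\lfloor t^{(1-\alpha)/2}\rfloor$. For large $C_1$, we have $s\le k\le t/2$. For a suitable constant $C_2$, each of the following events has $\mathbb P$-probability at most $1/8$:

- Rate $N$ is used more than $\phi(s)$ times by slot $s$. This follows from Markov's inequality.
- There is no switch in $(s,t]$, and $p_N(s)>C_2t^{\alpha-1}$. This follows from $R_\theta(t)=O(t^\alpha)$.
- We have $p_N(s)\le C_2t^{\alpha-1}$, and rate $N$ is used in $(s,s+k]$ before the next switch. This has probability at most $kC_2t^{\alpha-1}$.

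So, with probability at least $1/8$, rate $N$ is used at most $\phi(s)$ times by slot $s$ and never in $(s,s+k]$. Only rate $N$ distinguishes the two channels, and each use changes the likelihood ratio by a bounded factor. The same event therefore has $\mathbb P'$-probability at least $e^{-C_3\phi(s)}/8$. Hence
$$\epsilon k\,e^{-C_3\phi(s)}/8\le R_{\theta'}(2k)=O(k^\alpha).$$
This forces $\log t=O(\phi(s))$, a contradiction for large $C_1$.

Since $\phi(s)=O(s)$, (5) applies to successive windows with $t=\lceil e^{Cs}\rceil$. There are $\Omega(\log^*T)$ such windows before $T$. For a logarithmic strategy, $\phi(s)=O(\log s)$, so we may take $t=\lceil s^C\rceil$ and obtain $\Omega(\log\log T)$ windows. ∎

## Appendix D
## Proof of Theorem 4

We choose $\eta$ first, then $K$, and then $s_0$. Constants denoted by $C$ may depend on the rates, $\beta$ and $\eta$, but not on $K$ or $s_0$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all parameters. Except in Part E, all estimates are uniform in $\theta$. Parts A–D cover both versions of PH.

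For the set $A$ left by a probe, put
$$\Delta_A=\mu^\star-\max_{i\in A}\mu_i,\qquad d=\max_{i\in A}\mu_i-\min_{i\in A}\mu_i,\qquad\mu_A=(\mu_i)_{i\in A}.$$
Write $b=K\sqrt s$. Successive epoch start times grow by a factor of at least $K$.

### A. The Probe

For a pair with $\delta_{ij}=\mu_i-\mu_j\ge0$, let $Z_{ij}(n)$ be $Z_i-Z_j$ after $n$ probe slots, frozen once either rate is removed. While both rates are active, its increments lie in $[-1,1]$. Their conditional mean is $\delta_{ij}$ divided by the number of active rates, so it lies in $[\delta_{ij}/N,\delta_{ij}]$. Let $M_{ij}$ be the martingale part. For either sign, the maximal Azuma–Hoeffding inequality gives
$$\mathbb P\big(\max_{k\le n}\pm M_{ij}(k)\ge y\big)\le e^{-y^2/(2n)}. \tag{6}$$

*Lemma 3:* Given that an epoch starts at $s$, the expected regret of its pilot and probe is $O(\sqrt s)$. Moreover, $\mathbb E[\Delta_AH+ds]=O(\sqrt s)$, with the convention $0\cdot\infty=0$.

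*Proof:* Let $E_{ij}$ be the event that $Z_{ij}(n)\le-b_n$ for some $n$, and let $n_{ij}$ be the first such slot. As $b_n$ is nondecreasing, rate $i$ is removed in that slot, so $n_{ij}\le n^\star$. Whenever the best active throughput falls, a best active rate is removed while the leader in $Z$ survives. Hence
$$\Delta_A\le\sum_{\delta_{ij}>0}\delta_{ij}\,\mathbb I(E_{ij}).$$

The part of $E_{ij}$ with $b_{n_{ij}}<b$ is empty in the uncapped version. Otherwise it has probability at most $Ks\cdot s^{-8}$ by (6), and $H\le s^2$. Its contribution to $\mathbb E[\Delta_A(Ks+H)]$ is therefore $O(1)$.

Call the remaining part $E'$. By Hoeffding's lemma, $\exp(-2\delta_{ij}Z_{ij}/N)$ is a supermartingale, so $\mathbb P(E')\le e^{-2\delta_{ij}b/N}$. For $V=b^2/(2n_{ij})$, (6) gives $\mathbb P(E',V\ge y)\le e^{-y}$, and thus $\mathbb E[\mathbb I(E')e^{V/2}]\le2$. On $E'$ we have $H\le2se^{V/4}$. Cauchy–Schwarz now yields
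$$\mathbb E[\mathbb I(E')H]\le3s\,e^{-\delta_{ij}b/N}.$$
Since $\delta e^{-\delta b/N}\le N/b$, we conclude that $\mathbb E[\Delta_A(Ks+H)]=O(\sqrt s)$.

The regret of a probe slot is at most $\Delta_A$ plus the sum of the conditional mean increments of the processes $Z_{ij}$. Each pair contributes $\mathbb EZ_{ij}(Ks)\le b+1$ in total. The pilot costs at most $N\lceil\log s\rceil$.

Finally, suppose $\delta_{ij}\ge2N/\sqrt s$. If both rates survive, then $M_{ij}(Ks)\le-Ks\delta_{ij}/(2N)$. By (6), this has probability at most $\exp(-Ks\delta_{ij}^2/(8N^2))$. Summing over pairs gives $\mathbb Ed=O(1/\sqrt s)$. ∎

### B. The Hold

Consider a hold with $|A|\ge2$, and condition on its past and on $q$. Let $\tau$ be its length, and put $I=I_w(q,\mu_A)$. Only finitely many positive pairs $(q,w)$ can occur, so
$$d^2/C\le I\le Cd^2. \tag{7}$$
Call an alarm at age $n$ *false* if $nI\le\eta^2\ell(n)$.

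*Lemma 4:* For sufficiently large $s_0$, the following hold.

(a) If $n\in[s,T]$ is real and $nI\ge(1+\eta)^3\ell(T)$, then $\mathbb P(\tau>n)\le Ce^{-nI/C}$.

(b) If the design is valid, a false alarm has probability at most $C(\log s)^{-\beta\eta}$.

*Proof:* Extend the i.i.d. samples beyond the end of the hold, so that $Y(n)$ is always defined. The function $\|y\|=I_w(q,y)^{1/2}$ is a seminorm that vanishes on constant vectors. Since $\mathbb EY(n)=\mu_A-u\mathbf 1$, we have $\|\mathbb EY(n)\|=\sqrt I$. Put $Q_n=n\|Y(n)-\mathbb EY(n)\|^2$.

(a) Hoeffding's inequality in each coordinate gives $\mathbb P(Q_m\ge y)\le Ce^{-y/C}$ for every $m$. There is a check age $m\in[n/(1+\eta),n]$. If no alarm occurs there, then $\|Y(m)\|\le\sqrt I/(1+\eta)$. This implies $Q_m\ge\eta^2nI/(1+\eta)^3$.

(b) Let $\xi(y)_i=y_i\sqrt{q_i/w_i}$, so that $\|y\|^2\le|\xi(y)|_2^2/2$. The vector $\xi(Y(n))$ is an average of bounded i.i.d. vectors, each with at most one nonzero coordinate. By validity, the projection of one such vector on a unit vector $e$ has second moment
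$$\sum_ie_i^2\,\mathbb E(r_ix_i(t)-u)^2/w_i\le1.$$
Take a finite set of unit vectors such that $\max_e e\cdot\xi\ge(1-\eta)^{1/4}|\xi|_2$ for all $\xi$. Bernstein's inequality and a union bound give
$$\mathbb P(Q_n\ge y)\le C\exp\Big(-\frac{\sqrt{1-\eta}\;y}{1+C\sqrt{y/n}}\Big)\le Ce^{-(1-\eta)y}$$
for $y\le\ell(n)$ and $n\ge s_0$.

A false alarm at age $n$ implies $Q_n\ge(1-\eta)^2\ell(n)$. Its probability is therefore at most $C(\log n)^{-\beta(1+\eta)}$.

For large $s_0$, we have $n_j\ge s(1+\eta/2)^j$. With the cap, there are at most $C(\log s)^\beta$ checks, which proves (b). Without the cap, $\beta=1$, and
$$\sum_{j\ge0}\big(\log s+j\log(1+\eta/2)\big)^{-1-\eta}\le C(\log s)^{-\eta}.\qquad∎$$

### C. Worst-Case Regret

A hold slot has regret $\Delta_A+\rho$, where $\rho=\rho(q,\mu_A)\le d$, and $\rho=0$ if $|A|=1$. Call the slot *late* if its age exceeds $s$. By Lemma 3 and the geometric growth of start times, everything except the terms $\rho$ of late slots contributes $O(\sqrt T)$ to $R_\theta(T)$.

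For real $T$, let $U(T)$ be the expected sum of $\rho$ over late slots in the window $(T/K,T]$. Put $\ell=\ell(T)$ and $\Phi=\gamma\sqrt{T\ell}$. We show that, for large $T$,
$$U(T)\le(1+\eta)^7\Phi. \tag{8}$$

Number the epochs $k=0,1,\dots$, and let $G_k$ be the event that the hold of epoch $k$ meets the window. These events are disjoint, because if a hold ends after $T/K$, the next probe ends after $T$.

Let $\mathcal G_k$ be the history at the end of probe $k$, before $q$ is drawn. We only need to consider holds with $d>0$ that would meet the window if no alarm occurred. This property is $\mathcal G_k$-measurable, and at most $\log T$ holds have it. The contribution $U_k$ of such a hold satisfies
$$U_k\le\rho\,\tau'\,\mathbb I(G_k),\qquad\tau'=(\min\{\tau,T\}-s)_+.$$

*Case 1: $d\le K^{1/4}\sqrt{\ell/T}$.*

Put $y=(1+\eta)^3\ell/I$. Lemma 4(a) gives $\mathbb P(\tau'>y\mid\mathcal G_k,q)\le Ce^{-\ell/C}$. Thus
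$$\mathbb E[U_k\mid\mathcal G_k,q]\le\rho\min\{T,y\}+CdTe^{-\ell/C}\le(1+\eta)^3\sqrt{T\ell}\;g_w\big(q,\mu_A\sqrt{T/\ell}\big)+o(\Phi).$$
Averaging over $q$ with (1), we get $\mathbb E[U_k\mid\mathcal G_k]\le(1+\eta)^5\Phi$ for large $T$.

Suppose the design is valid. The function $n/\ell(n)$ is increasing for $n\ge s_0$. By (7), every check age $n\le T/K$ therefore satisfies
$$\frac{nI}{\ell(n)}\le\frac{C\ell(T)}{\sqrt K\,\ell(T/K)}\le\eta^2$$
when $K$ and then $T$ are large. An alarm at such an age is false, and without such an alarm $G_k$ occurs. Lemma 4(b) gives $\mathbb P(G_k\mid\mathcal G_k)\ge1/(1+\eta)$ for large $s_0$. Hence
$$\mathbb E[U_k\mid\mathcal G_k]\le(1+\eta)^6\Phi\,\mathbb P(G_k\mid\mathcal G_k). \tag{9}$$

Suppose instead that the design is invalid. Since $d\le\kappa$ for large $T$, Lemma 2 shows that some pilot estimate has error greater than $\kappa$. By Hoeffding's inequality, the expected number of epochs with such an error is at most
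$$\sum_{k\ge0}2N(s_0K^k)^{-2\kappa^2}\le\eta/2$$
for large $s_0$. These holds contribute at most $(\eta/2)(1+\eta)^5\Phi$ in total.

*Case 2: $d>K^{1/4}\sqrt{\ell/T}$.*

Put $y=C'\ell/I$, where $C'$ is a sufficiently large constant independent of $K$ and $s_0$. Integrating Lemma 4(a) gives
$$\mathbb E[(\tau'-y)_+\mid\mathcal G_k,q]\le\frac{C}{I(\log T)^2}.$$
By (7), $dy\le CK^{-1/4}\sqrt{T\ell}\le\Phi$ for large $K$, and $d/I\le C\sqrt T$. Since $U_k\le dy\,\mathbb I(G_k)+d(\tau'-y)_+$,
$$\mathbb E[U_k\mid\mathcal G_k]\le\Phi\,\mathbb P(G_k\mid\mathcal G_k)+C\sqrt T/(\log T)^2. \tag{10}$$

Sum (9), (10) and the contribution of invalid designs, using $\sum_k\mathbb P(G_k)\le1$. This proves (8). Applying (8) at $T,T/K,T/K^2,\dots$, down to a fixed constant, gives
$$\overline R(T)\le\frac{(1+\eta)^7}{1-K^{-1/2}}\,\gamma\sqrt{aT\log\log T}+O(\sqrt T).$$
For small $\eta$ and large $K$, the regret coefficient is at most $(1+\epsilon)\gamma\sqrt\beta$.

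### D. Number of Switches

An epoch deploys at most $2N+1$ policies, so it suffices to count epochs. Call an epoch *good* if:

1. all pilot errors are at most $\kappa$;
2. $|M_{ij}(n)|\le b_n/2$ for all pairs and all $n\le Ks$;
3. no false alarm occurs.

The first condition fails with probability at most $2Ns^{-2\kappa^2}$. By (6), the second fails with probability at most $N^2(e^{-K/8}+K/s)$.

Under the second condition, two survivors satisfy $Ks\delta_{ij}/N\le3b/2$. Thus
$$d\sqrt s\le2N. \tag{11}$$
For large $s_0$, the first two conditions therefore make the design valid, and Lemma 4(b) applies. So, for large $K$ and $s_0$, each epoch is good with conditional probability at least $1/2$.

Consider a good epoch that runs from $s$ to $s'\le T$. It ends in one of three ways.

*Case 1: An alarm occurs.* The alarm is not false, so (7) gives $Cs'd^2>\eta^2\ell(s_0)$. For large $s_0$, this implies $d\sqrt{s'}>2N$. By (11), some pair has $\delta_{ij}\sqrt s\le2N<\delta_{ij}\sqrt{s'}$. This happens at most once for each pair.

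*Case 2: The timer expires and $\Lambda\le X$.* This cannot happen in the uncapped version. Otherwise $\log s'\ge\log s+(\log s)^\beta$. The number of such epochs is $O((\log T)^{1-\beta})$ for $\beta<1$, and $O(\log\log T)$ for $\beta=1$.

*Case 3: The timer expires and $X<\Lambda$.* Let $j$ be removed in slot $n^\star$, and let $i$ be the leader then. The second condition gives $\delta_{ij}>0$ and
$$\delta_{ij}n^\star\ge b_{n^\star}/2,\qquad\delta_{ij}n^\star/N\le b+1+b/2\le2b.$$
The ratio $b_n/n$ is decreasing, and $b_{Ks}=b$ once $16\log s_0\ge K$. The first inequality therefore gives $y:=\delta_{ij}\sqrt s\ge1/2$. The second gives $X\ge Ky/(16N)$. For $K\ge96N$,
$$\delta_{ij}\sqrt{s'}\ge ye^{X/2}\ge ye^{3y}\ge e^y.$$
Since $\delta_{ij}\sqrt{s'}\le\sqrt T$, this happens $O(\log^*T)$ times for each pair.

Let $Q(T)$ be the sum of these deterministic bounds. At most $Q(T)+1$ good epochs start by time $T$. Each epoch is good with conditional probability at least $1/2$, so the expected number of epochs started by $T$ is at most $2Q(T)+2$. This proves the bounds on $\overline W(T)$.

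### E. Logarithmic Regret

Consider PH with the cap, on a fixed channel with a unique best rate $i^\star$ and smallest positive gap $\Delta$. Put $m=\lceil(8N/\Delta)^2\log s\rceil$. For all sufficiently large $s$, we have $m\le Ks$, $b_n=4\sqrt{n\log s}$ for $n\le m$, and $b^2/(8m)\ge\log s$. The earlier epochs have bounded total length.

By (6), with probability at least $1-Nms^{-8}$ we have $M_{i^\star j}(n)>-b_n$ for all $j\ne i^\star$ and all $n\le m$. On this event, $i^\star$ is not removed by slot $m$. Every other rate is removed by then, because $m\Delta/N\ge2b_m$.

The hold then uses $i^\star$ for $s^2$ slots, and the epoch has regret $O(\log s)$. Each such epoch at least doubles $\log s$, so together they contribute $O(\log T)$.

Every epoch has length $O(s^2)$. The complementary event therefore contributes expected regret $O(ms^{-6})$, which is summable over epochs. Hence $R_\theta(T)=O(\log T)$. ∎
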